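\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[centering,includeheadfoot,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathcal{V}}
\def\hV{\widehat{\mathcal{V}}}
\def\hY{\widehat{Y}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\title[The Value Functional of PDE Models for Deep Neural Networks]{The Value Functional of PDE Models for Deep Neural Networks: Uniqueness, Sharp Width and Depth Rates and Optimal Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Markowich and Portaro showed that the optimal training loss of a residual network with a continuum of neurons and layers is a viscosity solution of a Hamilton-Jacobi-Bellman equation on $L^2$. They proved uniqueness under boundedness and uniform continuity assumptions which exclude the mean square error. We remove these assumptions and show that the solution equals the optimal loss of the discrete network of width $M$ and depth $L$ up to an error $O(L^{-1}+M^{-(1+\alpha)/2})$, uniformly in the number of training data. Here the activation and the cost are of class $C^{1,\alpha}$, and $\alpha=0$ stands for the Lipschitz case. The estimate is sharp for every $\alpha\in[0,1]$. In particular, the worst-case effect of finite width is of order $M^{-1/2}$ for ReLU and of order $M^{-1}$ for $C^{1,1}$ activations.

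After one variable is added to the neuron labels, which does not change the value, optimal controls exist without compactness or convexity assumptions on the dynamics. For $\alpha=1$ and generic data the equation holds classically along the optimal trajectories, and these are characterized by the feedback law. An example shows that the additional variable is needed and that, contrary to an earlier assertion, the equation can fail at a set of points of Gateaux differentiability which is not Gauss null.

\section{Introduction}
The training of a residual neural network is an optimal control problem: the layer index plays the role of time, the weights and biases are the controls, and the loss is a terminal cost. Dynamic programming associates a Hamilton-Jacobi-Bellman (HJB) equation to this problem \cite{EHL}. Its solution is the smallest loss which the architecture can achieve, whatever training algorithm is used.

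Liu and Markowich \cite{LM} introduced an integro-differential model in which the neurons, as well as the layers, form a continuum. Markowich and Portaro \cite{MP} developed its control theory for $N$ training data and pointwise bounded controls. Their main result \cite[Theorem 5]{MP} states that the value functional $\V$ is a viscosity solution of an HJB equation on $L^2(Y)^N$, where $Y$ is the set of neuron labels. They obtain uniqueness in classes of uniformly continuous functionals, provided that the cost is uniformly continuous and that either the cost or the activation is bounded. Regression with the mean square error is therefore not covered. Nor does the theorem say how well $\V$ describes a finite network, or whether $\V$ is attained. The feedback control of \cite[Proposition 10]{MP} is optimal under the hypotheses that the closed loop system is solvable and that $\V$ is differentiable along its solutions.

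In this paper we strengthen that theorem in each of these respects. For every Lipschitz activation and every continuous cost, $\V$ is the only continuous viscosity solution (Theorem \ref{thm:unique}). Our main result compares this solution with the optimal loss $\V_{M,L}$ of the network of width $M$ and depth $L$. For data given on $M$ pixels,
\begin{equation}\label{eq:intro}
-\frac{C}{L}\le \V_{M,L}-\V\le C\Big(\frac1L+\frac1{M^{(1+\alpha)/2}}\Big),
\end{equation}
where $C$ is independent of $N$ and only $L^2$ bounds on the data are needed (Theorem \ref{thm:rate}). The order of the right-hand side is attained for every $\alpha\in[0,1]$, already for a scalar output and the mean square error (Theorem \ref{thm:sharp}). The reason is that the continuum model can give different tasks to neurons in the same pixel. The same effect yields optimal controls on the label set $Y\times(0,1)$ (Theorem \ref{thm:exist}), and with them a rigorous feedback characterization for generic data (Theorem \ref{thm:feedback}). On $Y$ itself it can prevent existence, and it leads to a counterexample to \cite[Theorem 4(2)]{MP}, which asserts that the HJB equation holds wherever $\V$ is Gateaux differentiable (Theorem \ref{thm:counter}).

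Convergence of optimal values is known in several related settings. Thorpe and van Gennip \cite{TG} proved $\Gamma$-convergence in the depth for regularized weights. Cavagnari, Lisini, Orrieri and Savar\'e \cite{CLOS} treated deterministic multi-agent control. They obtained minimizers of Eulerian and Kantorovich formulations under convexity assumptions, and showed that the labeled formulation need not have one. Controlled interactions are studied by Djete \cite{Dj} and, for kernels of bounded variation, by Miller and Su \cite{MS}. For rates in symmetric mean field control we refer to \cite{DDJ,Mu}. The width and depth estimates of \cite{Ch,CCM,GR} concern gradient training from a random initialization rather than the optimal loss. For time discretizations of Bellman equations with merely Lipschitz data the classical order is $1/2$ \cite{CDI}. We are not aware of an earlier rate for the value functional of \cite{LM,MP}, whose controls are only measurable and whose velocity sets are not convex.

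The proof of \eqref{eq:intro} combines two known devices: the random selection of agents, used for aggregative optimization by Bonnans, Liu, Oudjane, Pfeiffer and Wan \cite{BLOPW}, and the randomized Euler scheme \cite{St}. What makes them work here is that each neuron receives its own random time offset, so that the width also averages out the oscillations of the controls in depth. The uniqueness proof adapts classical methods \cite{CL83,CL85,ClL}, and the propagation of differentiability along optimal trajectories is well known in finite dimensions, see \cite{CS}.

In Section \ref{sec:setting} we recall the continuum and the discrete problems. Section \ref{sec:HJB} deals with uniqueness. In Section \ref{sec:rate} we prove \eqref{eq:intro} and its sharpness. Section \ref{sec:exist} is devoted to the existence of optimal controls, and Section \ref{sec:feedback} to feedback controls and to the counterexample.

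\section{Forward propagation, discrete residual network and value functional}\label{sec:setting}
Throughout the paper we assume:
\begin{enumerate}[label=(A\arabic*)]
\item (domains) $Y\subset\R^d$ and $U\subset\R^l$ are bounded and open. The Lebesgue measure on $Y$ is normalized to mass one, which amounts to rescaling the weights.
\item (activation and constraints) $\sigma:\R\to\R$ is Lipschitz, and $A\subset\R^2$ is nonempty, compact and convex. We fix $\kappa$ with $A\subset[-\kappa,\kappa]^2$.
\item (output layer and cost) $w\in L^2(U\times Y)$, $\mu,P^{(1)},\dots,P^{(N)}\in L^2(U)$, and the functionals $\mathcal C(\cdot,P^{(j)}):L^2(U)\to\R$ are continuous.
\end{enumerate}
Some results require, for an $\alpha\in[0,1]$, the following condition.
\begin{enumerate}
\item[(R$_\alpha$)] The functionals $\mathcal C(\cdot,P^{(j)})$ are Lipschitz on bounded sets. If $\alpha>0$, they and $\sigma$ have Fr\'echet derivatives which are $\alpha$-H\"older continuous on bounded sets.
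\end{enumerate}
The mean square error is $\mathcal C(z,p)=\frac12\|z-p\|^2$. Norms and scalar products without subscript are those of the relevant $L^2$ space.

The control set $\mathscr C$ consists of the measurable pairs $(a,b)$ with $(a(y,s),b(y,y',s))\in A$ a.e. For $v\in L^2(Y)^N$ and $t\in[0,T]$, the trajectory $F=(f^{(1)},\dots,f^{(N)})$ is the unique solution \cite[Theorem 1]{MP} of
\begin{equation}\label{eq:forward}
\partial_sf^{(j)}(y,s)=\sigma\Big(a(y,s)-\int_Yb(y,y',s)f^{(j)}(y',s)\,dy'\Big),\qquad f^{(j)}(\cdot,t)=v_j.
\end{equation}
We abbreviate this as $\partial_sF=G_{a,b}(F):=\sigma(ae-B_bF)$, where $e=(1,\dots,1)$, $B_b$ is the integral operator with kernel $b$, and $\sigma$ acts componentwise. Let $W:L^2(Y)\to L^2(U)$ be the compact operator with kernel $w$. The value functional and the Hamiltonian are
\begin{gather*}
\V(v,t):=\inf_{(a,b)\in\mathscr C}g(F(T)),\qquad g(v):=\frac1N\sum_{j=1}^N\mathcal C\big(Wv_j+\mu,P^{(j)}\big),\\
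H(v,r):=\inf_{(a,b)}\langle G_{a,b}(v),r\rangle,
\end{gather*}
where the last infimum is over the time independent controls. There is $c>0$ such that every $G_{a,b}$ is $c$-Lipschitz and $\|G_{a,b}(v)\|\le c(1+\|v\|)$. Hence
\begin{equation}\label{eq:H}
|H(v,r)-H(v',r')|\le c(1+\|v\|)\|r-r'\|+c\|r'\|\|v-v'\|.
\end{equation}

To define the discrete network, partition $Y$ into Borel sets $Y_1,\dots,Y_M$ of measure $1/M$. We call a function \emph{pixelated} if it is constant in $y$ on each $Y_k$, and we identify it with the vector of its values. Let $h=(T-t)/L$ and $t_n=t+nh$. Each component of a pixelated $v$ is the initial value $z^0$ of the recursion
\begin{equation}\label{eq:discrete}
z_k^{n+1}=z_k^n+h\,\sigma\Big(a_k^n-\frac1M\sum_{l=1}^Mb_{kl}^nz_l^n\Big),\qquad (a_k^n,b_{kl}^n)\in A,\quad 0\le n<L,
\end{equation}
with the same parameters for all components. We denote by $\V_{M,L}(v,t)$ the minimum of $g$ over the resulting terminal states.

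The argument of $\sigma$ in \eqref{eq:forward} is bounded pointwise by $\kappa(1+\|f^{(j)}(s)\|)$, and likewise in \eqref{eq:discrete}. If $\|v_j\|\le R$, Gronwall's inequality therefore bounds these arguments by a constant, and
\begin{equation}\label{eq:bounds}
|\partial_sf^{(j)}(y,s)|\le C,\qquad |z_k^n-z_k^0|\le C,
\end{equation}
where $C$ depends only on $R,T,\kappa,\sigma$.

\begin{proposition}\label{prop:basic}
\begin{enumerate}[label=(\roman*)]
\item $\V$ is uniformly continuous on bounded sets. If $(v_n)$ is bounded, $\|v_n-v_n'\|\to0$ and $w_n\to w$, then $\V^{w_n}(v_n,t)-\V^{w}(v_n',t)\to0$, where the superscript indicates the output kernel.
\item For $0<h\le T-t$, and uniformly for bounded $v,p$, we have $\|F(t+h)-v\|=O(h)$ and
\begin{equation}\label{eq:DPP}
\V(v,t)=\inf_{\mathscr C}\V(F(t+h),t+h),\qquad
\inf_{\mathscr C}\langle p,F(t+h)-v\rangle=hH(v,p)+O(h^2).
\end{equation}
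\end{enumerate}
\end{proposition}
\begin{proof}
By Gronwall's inequality, $F(T)$ is a bounded Lipschitz function of $(v,t)$ on bounded sets, uniformly in the control. The outputs $Wf^{(j)}(T)+\mu$ thus lie in a compact set $\mathcal K$. By continuity, $\mathcal C(z,P^{(j)})-\mathcal C(z',P^{(j)})\to0$ as $\|z-z'\|\to0$, uniformly for $z\in\mathcal K$ and $z'\in L^2(U)$. This gives (i). The first identity in \eqref{eq:DPP} follows by concatenating controls. The second follows from $F(t+h)-v=\int_t^{t+h}G_{a(s),b(s)}(v)\,ds+O(h^2)$.
\end{proof}

\section{Uniqueness for the Hamilton-Jacobi-Bellman equation}\label{sec:HJB}
We consider the terminal value problem
\begin{equation}\label{eq:HJB}
D_t\V+H(v,D_v\V)=0\quad\text{in }L^2(Y)^N\times(0,T),\qquad \V(\cdot,T)=g,
\end{equation}
with the notion of solution used in \cite{MP}.

\begin{definition}
A continuous $\mathcal U:L^2(Y)^N\times[0,T]\to\R$ with $\mathcal U(\cdot,T)=g$ is a viscosity solution of \eqref{eq:HJB} if the following holds for every continuous $\varphi$. At each local maximum (minimum) point of $\mathcal U-\varphi$ with $0<t<T$ at which $\varphi$ is Fr\'echet differentiable, $D_t\varphi+H(v,D_v\varphi)$ is nonnegative (nonpositive).
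\end{definition}

A continuous functional need not be bounded on balls, so the cone of dependence argument of \cite{CL83} has to be localized first. We do this with a Bishop-Phelps ordering \cite{Ph}; see \cite{ClL} for a related approach. We also use Stegall's principle \cite{Ste}: a bounded continuous function on a closed bounded convex subset of a Hilbert space attains its maximum after the addition of a suitable linear functional of arbitrarily small norm.

\begin{theorem}\label{thm:unique}
Under (A1)--(A3), $\V$ is the only viscosity solution of \eqref{eq:HJB} in $C(L^2(Y)^N\times[0,T];\R)$.
\end{theorem}
\begin{proof}
If $\V-\varphi$ has a local maximum at $(v,t)$, then \eqref{eq:DPP} gives $0\le h(D_t\varphi+H(v,D_v\varphi))+o(h)$. At a local minimum the inequality is reversed. Thus $\V$ is a solution.

Let $\mathcal U_1,\mathcal U_2$ be solutions, one of which is $\V$, and set $D=\mathcal U_1-\mathcal U_2$. We show that $D(\cdot,T)\le0$ implies $D(\cdot,t_0)\le0$ whenever $t_0>0$ and $T-t_0\le1/(4c)$. Iteration, continuity and symmetry then prove the theorem. Write $x=(v,t)$ and suppose that $D(x_0)>\eps T$ for some $x_0=(v_0,t_0)$ and $\eps>0$.

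\emph{Step 1: localization.} Let $c_0=2c(1+\|v_0\|)$, and write $x'\succeq x$ if $\|v'-v\|\le c_0(t'-t)$. The closed set
$$\mathcal S=\{x\succeq x_0:\ D(x)+\eps t\ge D(x_0)+\eps t_0\}$$
contains no point with $t=T$. Starting from $x_0$, choose successively $x^{i+1}\succeq x^i$ in $\mathcal S$ with time coordinate within $2^{-i}$ of the supremum of the possible values. This is a Cauchy sequence, and its limit $x_1=(v_1,t_1)$ is maximal in $\mathcal S$. Therefore $t_1<T$ and
\begin{equation}\label{eq:cone}
D(x)\le D(x_1)-\eps(t-t_1)\qquad\text{for all }x\succeq x_1.
\end{equation}
Moreover $c(1+\|v_1\|)\le\frac34c_0$. Set $c_1=\frac78c_0$. Choose $r>0$ such that, for $\|v-v_1\|\le r$ and $|t-t_1|\le r$, we have $0<t<T$, $c(1+\|v\|)\le c_1$, and $\mathcal U_1,\mathcal U_2$ are bounded. Put
\begin{gather*}
\tau=\min\{r,r/(2c_0)\},\qquad\beta=(c_0-c_1)\tau/4,\qquad\tau'=\min\{r,\beta/(2c_1)\},\\
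Q=\{\|v-v_1\|\le r,\ -\tau'\le t-t_1\le\tau\},\qquad Q'=x_1+\tfrac12(Q-x_1),
\end{gather*}
and $\Lambda=2\sup_Q|D|+\eps\tau$. Take smooth monotone functions $\chi,\zeta$ with $\chi=0$ on $(-\infty,\beta]$, $\chi=\Lambda$ on $[2\beta,\infty)$, $\zeta=\Lambda$ on $(-\infty,t_1-\tau'/2]$ and $\zeta=0$ on $[t_1,\infty)$. Then
$$\Theta(x)=\chi\big(\|v-v_1\|-c_1(t-t_1)\big)+\zeta(t)-\tfrac\eps2(t-t_1)$$
is smooth and Lipschitz on $Q$, vanishes at $x_1$, and satisfies $D_t\Theta+c_1\|D_v\Theta\|\le-\eps/2$. At a point of $Q\setminus Q'$, either one of the first two terms of $\Theta$ equals $\Lambda$, or $x\succeq x_1$ and $t-t_1>\tau/2$. Using \eqref{eq:cone} in the latter case, we obtain
\begin{equation}\label{eq:margin}
D-\Theta\le D(x_1)-\eps\tau/4\qquad\text{on }Q\setminus Q'.
\end{equation}

\emph{Step 2: doubling of variables.} After adding a linear functional of norm at most $1/n$, the function $\mathcal U_1(x)-\mathcal U_2(x')-\Theta(x)-n\|x-x'\|^2$ has a maximum point $(\bar x_n,\bar x_n')$ in $Q\times Q$. By boundedness, $\|\bar x_n-\bar x_n'\|\to0$. Let $x_n^*=\bar x_n$ if $\mathcal U_2=\V$, and $x_n^*=\bar x_n'$ otherwise. As $\V$ is uniformly continuous on $Q$, comparison with the diagonal yields
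$$(D-\Theta)(x_n^*)-n\|\bar x_n-\bar x_n'\|^2\ge\sup_Q(D-\Theta)-o(1).$$
Hence $n\|\bar x_n-\bar x_n'\|^2\to0$ and, by \eqref{eq:margin}, $x_n^*\in Q'$ for large $n$. Both points are then interior to $Q$. With $(p_n,q_n)=2n(\bar x_n-\bar x_n')$, the viscosity inequalities read
$$q_n+D_t\Theta(\bar x_n)+H(\bar v_n,p_n+D_v\Theta(\bar x_n))\ge-o(1),\qquad q_n+H(\bar v_n',p_n)\le o(1).$$
We subtract and use \eqref{eq:H} to get $0\le-\eps/2+2cn\|\bar v_n-\bar v_n'\|^2+o(1)$, a contradiction.
\end{proof}

\section{Finite width and depth - Sharp rates of convergence}\label{sec:rate}
\subsection{The error estimate}
We now prove the main result.

\begin{theorem}\label{thm:rate}
Assume (R$_\alpha$) for some $\alpha\in[0,1]$. Let $v$ and $w$ be pixelated, with $\|v_j\|,\|w\|,\|\mu\|\le R$. Then the unique viscosity solution $\V$ of \eqref{eq:HJB} satisfies
$$-\frac CL\le\V_{M,L}(v,t)-\V(v,t)\le C\Big(\frac1L+\frac1{M^{(1+\alpha)/2}}\Big)$$
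for all $M,L\ge1$ and $t\in[0,T)$. The constant depends only on $R,T,\kappa,\sigma$ and on a common bound for the constants in (R$_\alpha$) on a ball determined by these quantities. In particular, it does not depend on $N$, $d$ or the partition.
\end{theorem}
\begin{proof}
The parameters of a discrete network define a piecewise constant control in $\mathscr C$, for which \eqref{eq:discrete} is the Euler scheme of \eqref{eq:forward}. By \eqref{eq:bounds} the local error is $O(h^2)$, so $\|f^{(j)}(T)-z^L\|\le Ch$ for each component. This proves the first inequality.

For the second, fix $(a,b)\in\mathscr C$, with Borel representatives bounded by $\kappa$.

\emph{Step 1: a random network.} Let $y_k,y_k'$ be uniformly distributed in $Y_k$ and $\tau_k$ in $(0,1)$, all independent. Set $\zeta_k=(y_k,y_k',\tau_k)$, $s_k^n=t_n+h\tau_k$ and
$$a_k^n=a(y_k,s_k^n),\qquad b_{kl}^n=b(y_k,y_l,s_k^n)\quad(l\ne k),\qquad b_{kk}^n=b(y_k,y_k',s_k^n).$$
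These parameters are almost surely admissible and do not depend on $j$. We fix $j$ and drop it from the notation, so that $v_k$ now denotes the value of the datum on $Y_k$. Let $\xi(y,s)$ be the argument of $\sigma$ in \eqref{eq:forward}, and take the representative $f(y,s)=v(y)+\int_t^s\sigma(\xi(y,s'))\,ds'$. Define
$$\xi_k^n=\xi(y_k,s_k^n),\qquad X_k^n=v_k+h\sum_{i<n}\sigma(\xi_k^i),\qquad m_k=\frac{1+|v_k|}M.$$
Then $X_k^n$ is a function of $\zeta_k$, and
\begin{equation}\label{eq:X}
\E[X_k^n\,|\,y_k]=f(y_k,t_n),\qquad|X_k^n-v_k|\le C,\qquad\sum_km_k^2\le\frac CM.
\end{equation}
The consistency error is
$$\eta_k^n:=a_k^n-\frac1M\sum_lb_{kl}^nX_l^n-\xi_k^n
=\sum_l\Big(\int_{Y_l}b(y_k,y,s_k^n)f(y,t_n)\,dy-\frac1Mb_{kl}^nX_l^n\Big)+O(h),$$
where we replaced $f(y,s_k^n)$ by $f(y,t_n)$ using \eqref{eq:bounds}. The $l$-th summand is bounded by $Cm_l$. Conditionally on $\zeta_k$, the summands with $l\ne k$ are independent. They have mean zero by \eqref{eq:X}, because $b_{kl}^n$ does not depend on $\tau_l$. With $\eps=L^{-1}+M^{-1/2}$ we conclude that
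\begin{equation}\label{eq:eta}
\big|\E[\eta_k^n\,|\,\zeta_k]\big|\le C(h+m_k),\qquad\E|\eta_k^n|^2\le C\eps^2.
\end{equation}

\emph{Step 2: the mean square error.} The differences $\delta_k^n=z_k^n-X_k^n$ are bounded, vanish for $n=0$, and satisfy
\begin{equation}\label{eq:err}
\delta_k^{n+1}=\delta_k^n+h\big(\sigma(\xi_k^n+\Delta_k^n)-\sigma(\xi_k^n)\big),\qquad\Delta_k^n:=\eta_k^n-\frac1M\sum_lb_{kl}^n\delta_l^n.
\end{equation}
By Minkowski's inequality, $E_n=\max_k(\E|\delta_k^n|^2)^{1/2}$ obeys $E_{n+1}\le(1+Ch)E_n+Ch\eps$. Hence
\begin{equation}\label{eq:strong}
\E|\delta_k^n|^2+\E|\Delta_k^n|^2\le C\eps^2.
\end{equation}
Let $w_k\in L^2(U)$ be the value of $w$ on $Y_k$, so that $M^{-1}\sum_k\|w_k\|^2\le R^2$. By \eqref{eq:X} the output error is
$$\mathcal R:=Wz^L-Wf(T)=\frac1M\sum_kw_k\delta_k^L+\frac1M\sum_kw_k\big(X_k^L-\E X_k^L\big).$$
The terms of the last sum are independent and centered. Therefore $\E\|\mathcal R\|^2\le C\eps^2$. If $\alpha=0$, the expected cost of the $j$-th datum thus exceeds its cost under $(a,b)$ by at most $C\eps$.

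\emph{Step 3: the bias, for $\alpha>0$.} We first estimate the influence of one neuron on the others. A change of $\zeta_k$ affects only $a_k^n$ and the $k$-th row and column of $b^n$. Let $I_n$ be the largest resulting change of the $z_l^n$ with $l\ne k$. Since $|z_k^n|/M\le Cm_k$ by \eqref{eq:bounds}, we have $I_{n+1}\le(1+Ch)I_n+Chm_k$, and so $I_n\le Cm_k$. The variables $X_l^n$ with $l\neq k$ do not change. By independence,
\begin{equation}\label{eq:influence}
\big|\E[\delta_l^n\,|\,\zeta_k,\zeta_l]-\E[\delta_l^n\,|\,\zeta_l]\big|\le Cm_k\qquad(l\ne k).
\end{equation}
Set $d_k^n=\E\big|\E[\delta_k^n\,|\,\zeta_k]\big|$. As $b_{kl}^n$ is a function of $(\zeta_k,\zeta_l)$, \eqref{eq:influence} implies
$$\E\big|\E[b_{kl}^n\delta_l^n\,|\,\zeta_k]\big|\le\kappa(d_l^n+Cm_k)\qquad(l\ne k).$$
The term $l=k$ contributes at most $C/M\le Cm_k$ to $\Delta_k^n$. In \eqref{eq:err} both arguments of $\sigma$ are bounded, so the difference equals $\sigma'(\xi_k^n)\Delta_k^n+O(|\Delta_k^n|^{1+\alpha})$. Here $\sigma'(\xi_k^n)$ is a bounded function of $\zeta_k$. Conditioning on $\zeta_k$ and using \eqref{eq:eta} and \eqref{eq:strong}, we find
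$$d_k^{n+1}\le d_k^n+Ch\Big(\frac1M\sum_ld_l^n+h+m_k+\eps^{1+\alpha}\Big).$$
We take the root mean square in $k$. That of $m_k$ is at most $C/M$ by \eqref{eq:X}. Gronwall's inequality gives
$$\|\E\mathcal R\|\le R\Big(\frac1M\sum_k(d_k^L)^2\Big)^{1/2}\le C\big(L^{-1}+M^{-(1+\alpha)/2}\big).$$
With $Z=Wf(T)+\mu$, a Taylor expansion of the cost now yields
$$\E\,\mathcal C(Z+\mathcal R,P)-\mathcal C(Z,P)\le C\|\E\mathcal R\|+C\,\E\|\mathcal R\|^{1+\alpha}\le C\big(L^{-1}+M^{-(1+\alpha)/2}\big).$$

In both cases we average over $j$. The expected loss of the random network is at least $\V_{M,L}(v,t)$, and taking the infimum over $(a,b)$ completes the proof.
\end{proof}

\begin{remark}
Under (R$_0$) the value functional is Lipschitz in $(v,w)$ on bounded sets. If $v,w$ are not pixelated and the discrete network uses their cell averages $\Pi v,\Pi w$, the estimate therefore holds with the additional error $C(\max_j\|v_j-\Pi v_j\|+\|w-\Pi w\|)$. As the estimate is uniform in $(w,\mu)$, it also holds when the output layer is trained over a bounded set of pixelated classifiers.
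\end{remark}

\subsection{Optimality of the rates}
Let $\sigma_\alpha(\xi)=\int_0^{\xi^+}\min\{s,1\}^\alpha\,ds$. This function is convex, nondecreasing and $1$-Lipschitz. It is the ReLU for $\alpha=0$, and it satisfies (R$_\alpha$) together with the mean square error.

\begin{theorem}\label{thm:sharp}
Let $\alpha\in[0,1]$, $\sigma=\sigma_\alpha$, $A=[0,1]\times[-1,1]$, $T=4/\sigma(\frac12)$, $|U|=1$, $w\equiv1$, $\mu=0$, and let $\mathcal C$ be the mean square error. There is $c_\alpha>0$ with the following property. For all $M\ge1$ and $L\ge T$ there are $N$, pixelated data with $\|v_j\|\le1$, and constant labels with $|P^{(j)}|\le e^T$, such that
$$\V_{M,L}(v,0)-\V(v,0)\ge c_\alpha\Big(\frac1L+\frac1{M^{(1+\alpha)/2}}\Big).$$
\end{theorem}
\begin{proof}
The output is the mean of the terminal state. It suffices to give one data set for each of the two terms.

\emph{Depth.} Take $N=1$ and $v=0$. The state is nonnegative, so its mean $x$ satisfies $\dot x\le\sigma(1+x)=x+\frac1{1+\alpha}$, with equality for $a=1$, $b=-1$. The largest output is thus $x_*=(e^T-1)/(1+\alpha)$. In the same way, the output of a discrete network is at most
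$$\frac{(1+T/L)^L-1}{1+\alpha}\le x_*-\frac{T^2}{4L}.$$
For the label $x_*+1$ we get $\V=\frac12$ and $\V_{M,L}\ge\frac12+T^2/(4L)$.

\emph{Width.} Take $N=2^{M+1}$. Half of the data equal the constant $-1$ and have label $1$; we call them the signal. The others, the noise, have label $-1$ and are the vectors $(\omega_k-\bar\omega)_{k}$, where $\omega\in\{-1,1\}^M$ and $\bar\omega$ is the mean of $\omega$. As $\sigma\ge0$, the output of a noise datum is nonnegative, and every loss is at least $\frac14$.

Choose $E\subset Y$ containing exactly half of each $Y_k$, and set $a=0$, $b(y,y')=\mathbf 1_{Y\setminus E}(y)\mathbf 1_E(y')$. The neurons in $E$ do not move. The noise data have zero integral over $E$ and are therefore stationary. For the signal, the neurons outside $E$ have speed $\sigma(\frac12)$, and the output is $-1+T\sigma(\frac12)/2=1$. Hence $\V(v,0)=\frac14$.

Given a discrete network, put
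$$\bar b_k^n=\frac1M\sum_lb_{kl}^n,\qquad\beta_k^n=\Big(\frac1M\sum_l(b_{kl}^n-\bar b_k^n)^2\Big)^{1/2},\qquad Q=\frac hM\sum_{n,k}(a_k^n+\beta_k^n).$$
Let $x_n$ be the mean of the signal at layer $n$. The argument of $\sigma$ in \eqref{eq:discrete} is at most $a_k^n+|x_n|+\beta_k^n\|z^n\|$, and $\|z^n\|\le C$. Since $h\le1$, we have $x_n+h|x_n|\le(1+h)x_n^+$, whence
$$x_{n+1}^+\le(1+h)x_n^++\frac{Ch}M\sum_k(a_k^n+\beta_k^n),\qquad x_0^+=0.$$
Thus $x_L\le C_0Q$, with $C_0$ depending only on $\alpha$. If $Q\le1/(2C_0)$, then $x_L\le\frac12$ and the loss is at least $\frac14+\frac1{16}$.

Let now $Q>1/(2C_0)$, and let $Z_\omega\ge0$ be the output of the noise datum $\omega$. Its displacements $z_k^n-z_k^0$ are nonnegative and nondecreasing in $n$, so their mean over $k$ is at most $Z_\omega$. Replacing $z^n$ by $z^0$ inside $\sigma$ and summing \eqref{eq:discrete}, we obtain
$$(1+T)Z_\omega\ge\frac hM\sum_{n,k}\sigma(a_k^n+S_k^n),\qquad S_k^n:=-\frac1M\sum_l(b_{kl}^n-\bar b_k^n)\omega_l.$$
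For uniformly distributed $\omega$ the variable $S_k^n$ is symmetric, and $\E|S_k^n|\ge\beta_k^n/\sqrt{3M}$ by Khintchine's inequality. As $a_k^n\ge0$,
$$\E(a_k^n+S_k^n)^+\ge\tfrac12a_k^n+\tfrac12\E|S_k^n|\ge\frac{a_k^n+\beta_k^n}{4\sqrt M}.$$
Since $\sigma(\xi)=\sigma(\xi^+)$, Jensen's inequality in $(\omega,n,k)$ gives
$$(1+T)\,\E Z_\omega\ge T\sigma\Big(\frac Q{4T\sqrt M}\Big)\ge c'M^{-(1+\alpha)/2},$$
where $c'>0$ depends only on $\alpha$. The loss is at least $\frac14\E(1+Z_\omega)^2\ge\frac14+\frac12\E Z_\omega$, and the claim follows.
\end{proof}

\begin{remark}
The data can be made pairwise distinct by an arbitrarily small perturbation. In the second example $N$ grows with $M$. The theorem thus determines the best rate which is uniform in $N$; we do not determine the best width rate for a fixed $N$.
\end{remark}

\section{Existence of optimal controls}\label{sec:exist}
The existence result \cite[Theorem 2]{MP} requires strong compactness of the set of controls $(a,b)$ and does not apply to $\mathscr C$. We use instead the freedom in the choice of the label set. Let $\hY=Y\times(0,1)$, with points $(y,\theta)$, and regard functions on $Y$, in particular $w$, as functions on $\hY$. We denote the value functional on $\hY$ by $\hV$ and keep the symbols $g$, $G_{a,b}$ and $H$. Note that $g$ depends only on the $\theta$-average of its argument.

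\begin{proposition}\label{prop:iso}
There are measure preserving isomorphisms $S_n:Y\to\hY$ (modulo null sets) such that, for all $v,p\in L^2(Y)^N$ and $\phi\in L^2(\hY)^N$,
$$\V(v+\phi\circ S_n,t)\to\hV(v+\phi,t),\qquad\langle p,\phi\circ S_n\rangle\to\langle p,\phi\rangle.$$
In particular, $\hV(v,t)=\V(v,t)$.
\end{proposition}
\begin{proof}
Partition $Y$ into finitely many Borel sets $E$ of diameter at most $1/n$. Atomless standard measure spaces of equal finite mass are isomorphic, so we may let $S_n$ map each $E$ onto $E\times(0,1)$. For any Hilbert space valued $\psi\in L^2(Y)$ we have $\psi\circ S_n\to\psi$. Indeed, this is clear for uniformly continuous $\psi$, and the maps $\psi\mapsto\psi\circ S_n$ are isometries. Relabeling the neurons gives
$$\hV(v+\phi,t)=\V^{w\circ S_n}(v\circ S_n+\phi\circ S_n,t),\qquad\langle p,\phi\rangle=\langle p\circ S_n,\phi\circ S_n\rangle.$$
We conclude with Proposition \ref{prop:basic}(i).
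\end{proof}

We recall two standard facts. Let $\Gamma$ be a compact metric space. First, any sequence of measurable maps $\gamma_n:Y\to\Gamma$ has a subsequence for which there is a measurable $\gamma:\hY\to\Gamma$ with
\begin{equation}\label{eq:young}
\int_Y\psi(y,\gamma_n(y))\,dy\to\int_{\hY}\psi(y,\gamma(y,\theta))\,dy\,d\theta
\end{equation}
for every Carath\'eodory function $\psi$ dominated by an integrable function of $y$. This is the compactness of Young measures \cite{Va}, with the limit represented as the law of $\gamma(y,\cdot)$ \cite[Lemma 3.22]{Ka}. Second, if $\Phi$ is a Carath\'eodory map and $u$ is measurable with $u(x)\in\Phi(x,\Gamma)$ a.e., then $u(x)=\Phi(x,\gamma(x))$ a.e.\ for a measurable $\gamma$. This is Filippov's lemma \cite[Theorem 8.2.10]{AF}.

\begin{theorem}\label{thm:exist}
Under (A1)--(A3), for every $v\in L^2(Y)^N$ and $t\in[0,T)$ there is a control on $\hY$ whose loss equals $\hV(v,t)=\V(v,t)$. If $v$ and $w$ are pixelated, there is such a control on $Y$.
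\end{theorem}
\begin{proof}
For a label set $\Omega$, let $\mathscr A$ be the set of $(a,b)\in\R\times L^2(\Omega)$ with $(a,b(\cdot))\in A$ a.e. It is convex, and it is compact and metrizable in the weak topology. In the state $F\in L^2(\Omega)^N$, each neuron can choose its velocity in $\sigma(\mathcal Z(F))$, where
$$\mathcal Z(F)=\Big\{ae-\int_\Omega bF:\ (a,b)\in\mathscr A\Big\}\subset\R^N.$$
If $[\beta_-(a),\beta_+(a)]$ is the section of $A$ at $a$, then this compact convex set has the support function
\begin{equation}\label{eq:support}
p\mapsto\sup_a\Big(a\,p\cdot e+\beta_+(a)\int_\Omega(p\cdot F)^--\beta_-(a)\int_\Omega(p\cdot F)^+\Big).
\end{equation}

\emph{Step 1: passage to the limit.} Let $F_n$ be a minimizing sequence of trajectories on $Y$. By \eqref{eq:bounds}, the paths $\gamma_n(y)=F_n(y,\cdot)-v(y)$ lie in a compact set $\Gamma\subset C([t,T];\R^N)$ of uniformly Lipschitz paths vanishing at $t$. Take $\gamma$ as in \eqref{eq:young} and set $F=v+\gamma$ on $\hY$. Then $F_n(T)$ converges weakly to the $\theta$-average of $F(T)$. As $W$ is compact, $g(F(T))=\V(v,t)$.

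By \eqref{eq:young} and \eqref{eq:support}, $\mathcal Z(F_n(s))\to\mathcal Z(F(s))$ in the Hausdorff distance for each $s$. Hence
$$\pi_n(p,s):=\max_{\xi\in\mathcal Z(F_n(s))}p\cdot\sigma(\xi)\ \to\ \pi(p,s):=\max_{\xi\in\mathcal Z(F(s))}p\cdot\sigma(\xi),$$
boundedly in $s$. For $s_1<s_2$ we have $p\cdot(F_n(s_2)-F_n(s_1))\le\int_{s_1}^{s_2}\pi_n(p,s)\,ds$ a.e.\ on $Y$. We apply \eqref{eq:young} to $\psi(\gamma)=\big(p\cdot(\gamma(s_2)-\gamma(s_1))-\int_{s_1}^{s_2}\pi(p,s)\,ds\big)^+$ and obtain
$$p\cdot(F(s_2)-F(s_1))\le\int_{s_1}^{s_2}\pi(p,s)\,ds\qquad\text{a.e.\ on }\hY.$$
Letting $p,s_1,s_2$ run through rational values, we conclude that $\partial_sF(\omega,s)\in\conv\sigma(\mathcal Z(F(s)))$ for a.e.\ $(\omega,s)\in\hY\times(t,T)$.

\emph{Step 2: removal of the convex hull.} By Carath\'eodory's theorem and Filippov's lemma there are controls $(a_i,b_i)$ on $\hY$ and measurable $\lambda_i(\omega,s)\ge0$, $i=0,\dots,N$, with
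$$\sum_i\lambda_i=1,\qquad\partial_sF=\sum_i\lambda_i\,G_{a_i,b_i}(F).$$
Here we use that a weakly measurable map into $L^2(\hY)$ has a jointly measurable kernel. For $\vartheta\in(0,1)$ let $i=i(\omega,\vartheta,s)$ be the first index with $\lambda_0+\dots+\lambda_i>\vartheta$. On the label set $\hY\times(0,1)$ define
\begin{gather*}
\tilde a(\omega,\vartheta,s)=a_i(\omega,s),\qquad\tilde b\big((\omega,\vartheta),(\omega',\vartheta'),s\big)=b_i(\omega,\omega',s),\\
\tilde F(s)=v+\int_t^sG_{\tilde a,\tilde b}(F(s'))\,ds'.
\end{gather*}
The $\vartheta$-average of $\tilde F$ is $F$. Since $\tilde b$ does not depend on $\vartheta'$, we have $B_{\tilde b}\tilde F=B_{\tilde b}F$. Thus $\tilde F$ is the trajectory of the admissible control $(\tilde a,\tilde b)$, and its loss is $g(F(T))=\V(v,t)$. An isomorphism of $(0,1)^2$ with $(0,1)$ transfers this control to $\hY$.

If $v,w$ are pixelated, an isomorphism mapping each $Y_k$ onto $Y_k\times(0,1)$ leaves them unchanged and transfers the control to $Y$.
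\end{proof}

\section{Optimal feedback controls and differentiability of the value functional}\label{sec:feedback}
\subsection{The feedback law}
For generic data, the solvability of the closed loop system and the differentiability of the value functional along it can now be proved.

\begin{theorem}\label{thm:feedback}
Assume (R$_1$) and let $t\in[0,T)$. The set $\mathcal G_t$ of points at which $\V(\cdot,t)$ is Fr\'echet differentiable is a dense $G_\delta$ subset of $L^2(Y)^N$. For $v\in\mathcal G_t$, a control $(a,b)$ on $\hY$ with trajectory $F$ starting from $(v,t)$ is optimal if and only if
\begin{enumerate}[label=(\roman*)]
\item $\hV$ is Fr\'echet differentiable and $D_t\hV+H(\cdot,D_v\hV)=0$ at $(F(s),s)$ for all $s\in[t,T)$, and
\item for a.e.\ $s$, the pair $(a(s),b(s))$ minimizes $(a',b')\mapsto\langle G_{a',b'}(F(s)),D_v\hV(F(s),s)\rangle$.
\end{enumerate}
At least one control has these properties.
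\end{theorem}
\begin{proof}
\emph{Step 1: semiconcavity.} We define $\hV$ for negative times by the same formula. Rescaling $[t,T]$ to $[0,1]$ turns \eqref{eq:forward} into $\dot F=(T-t)G_{a,b}(F)$. As $\|B_bf\|_{L^\infty}\le\kappa\|f\|$, the derivative of $G_{a,b}$ is Lipschitz on bounded sets, uniformly in $(a,b)$. The loss of a fixed rescaled control is therefore a $C^{1,1}$ function of $(v,t)$ on bounded sets, uniformly in the control. It follows that, on each bounded convex set, $\hV$ is Lipschitz and $\hV-C(\|v\|^2+t^2)$ is concave for some $C$. The same holds for $\V$. A continuous concave function on an open convex subset of a Hilbert space is Fr\'echet differentiable on a dense $G_\delta$ set \cite{Ph}, which gives the first claim.

\emph{Step 2: differentiability in $v$ suffices.} Suppose that $\hV(\cdot,s)$ has the Fr\'echet derivative $p$ at $x$, with $s<T$. For $h\geq0$, \eqref{eq:DPP} and \eqref{eq:H} give
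$$\hV(x+\phi,s-h)=\hV(x,s)+\langle p,\phi\rangle+hH(x,p)+o(\|\phi\|+h).$$
By semiconcavity, $\hV(x+\phi,s+h)\le2\hV(x,s)-\hV(x-\phi,s-h)+C(\|\phi\|^2+h^2)$, so that
$$\hV(x+\phi,s+h)\le\hV(x,s)+\langle p,\phi\rangle-hH(x,p)+o(\|\phi\|+h).$$
For the reverse inequality, take a time independent control with $\langle G_{a,b}(x),p\rangle\le H(x,p)+h$ and solve \eqref{eq:forward} backwards from $(x+\phi,s+h)$. At time $s$ we reach $x'=x+\phi-hG_{a,b}(x)+o(h)$, and $\hV(x+\phi,s+h)\ge\hV(x',s)$ by \eqref{eq:DPP}. Expanding $\hV(x',s)$ gives the claim. Thus $\hV$ is differentiable at $(x,s)$, with $D_t\hV=-H(x,p)$.

\emph{Step 3: optimal trajectories.} Let $v\in\mathcal G_t$ and $p=D_v\V(v,t)$. For $\phi\in L^2(\hY)^N$ we have $\|\phi\circ S_n\|=\|\phi\|$, so Proposition \ref{prop:iso} gives $\hV(v+\phi,t)=\hV(v,t)+\langle p,\phi\rangle+o(\|\phi\|)$. Let $(a,b)$ be optimal. Its flow $\Phi_s$ from time $t$ to time $s$ is a $C^1$ diffeomorphism of $L^2(\hY)^N$, and
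$$\hV(\Phi_s^{-1}(x),t)\le\hV(x,s)\le g\big(\Phi_T\circ\Phi_s^{-1}(x)\big).$$
At $x=F(s)$ the two outer functions are equal and differentiable, hence so is the middle one. Step 2 gives (i).

Finally, along any trajectory satisfying (i), the function $s\mapsto\hV(F(s),s)$ is Lipschitz, with derivative $\langle G_{a(s),b(s)}(F),D_v\hV\rangle-H(F,D_v\hV)\ge0$ a.e. The control is optimal exactly when this derivative vanishes a.e., which is (ii). Existence follows from Theorem \ref{thm:exist}.
\end{proof}

\begin{remark}
The feedback law (ii) is an inclusion. We do not claim that the closed loop system is solvable for every Borel selection of the minimizer fixed in advance.
\end{remark}

\subsection{A counterexample}
We show that $\hY$ cannot be replaced by $Y$ in Theorem \ref{thm:exist}, and that Fr\'echet differentiability cannot be replaced by Gateaux differentiability in Theorem \ref{thm:feedback}. For locally Lipschitz functionals the latter coincides with Hadamard differentiability. Two related phenomena are known. A continuous convex function on a Hilbert space may be Fr\'echet differentiable only on a null set \cite{MM}, and the splitting of mass obstructs the differentiability of the squared Wasserstein distance \cite{AJ}.

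Let $N=1$, $T=1$, $Y=U=(0,1)$, $\sigma(\xi)=\xi$, $A=[-1,1]^2$ and $\mu=0$. Then
$$H(v,r)=-(1+\|v\|_{L^1})\|r\|_{L^1}.$$
Write $I=(0,\frac12)$ and $I'=(\frac12,1)$. Let $\Pi_n$ be the averaging operator over the $2^n$ equal subintervals of $I$, with $\Pi_{-1}=0$, and set
$$K=\sum_{n\ge0}4^{-n}(\Pi_n-\Pi_{n-1})\qquad\text{on }L^2(I).$$
This operator is positive, injective, of trace class and of norm one, and it has a bounded kernel. Define the Hilbert-Schmidt operator $W$ by $Wf=K^{1/2}(f|_I)$ on $I$ and $Wf=\sqrt2\int_{I'}f$ on $I'$. With the label $2\sqrt2\,\mathbf 1_{I'}$, the mean square error is
$$g(f)=\frac12\Big(2-\int_{I'}f\Big)^2+\frac12\langle Kf,f\rangle_{L^2(I)}.$$
Let $\mathcal E_\eps$ be the set of $(v,t)$ with $0<t<\frac12$ and $\|v\|_{L^\infty}\le\eps$ such that, for every $n\ge0$, the essential oscillation of $v$ on each of the $2^n$ subintervals of $I$ is at most $\eps8^{-n}$. Recall that a Borel set is Gauss null if it is null for every nondegenerate Gaussian measure.

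\begin{theorem}\label{thm:counter}
Let $\eps>0$ be small enough and $(v,t)\in\mathcal E_\eps$. Then no control on $Y$ attains $\V(v,t)$. If $\V$ is Gateaux differentiable at $(v,t)$, then
$$D_t\V(v,t)+H(v,D_v\V(v,t))\ge\frac1{25}.$$
The set of points of Gateaux differentiability in $\mathcal E_\eps$ is not Gauss null.
\end{theorem}
\begin{proof}
Let $f$ be any optimal trajectory on $\hY$, which exists by Theorem \ref{thm:exist}, and let $\E$ denote the integral over $\hY$. For $\eps\le\frac1{10}$, every trajectory starting from $(v,t)$ is bounded by $(1+\eps)\exp(1)-1\le2$. Put $k=1+\E|f|\in[1,3]$ and $\eta=\sign f$. Then $\partial_sf=ku$ with $|u|\le1$, and $f$ is generated by the control
\begin{equation}\label{eq:ueta}
a(\omega,s)=u(\omega,s),\qquad b(\omega,\omega',s)=-u(\omega,s)\eta(\omega',s).
\end{equation}
Let $X$ be the $\theta$-average of $f(1)$, and $\rho=-Dg(X)$. Thus $\rho=-KX$ on $I$ and $\rho\in[1,3]$ on $I'$. In particular $\rho$ is bounded and $\frac12\le\|\rho\|_{L^1}\le\frac52$. The negative co-state $q$ solves the linear problem
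$$\partial_sq=-\eta\lambda,\qquad\lambda(s):=\E[u(s)q(s)],\qquad q(1)=\rho.$$

\emph{Step 1: almost every neuron solves its own optimization problem.} For measurable $u',\eta':[t,1]\to[-1,1]$ set
$$\ell_y(u',\eta';k)=\rho(y)x(1)+\int_t^1\lambda\eta'x\,ds,\qquad x(s)=v(y)+\int_t^sku'.$$
Replace $(u,\eta)$ by $(u',\eta')$ on a set $B\subset\hY$ of measure $m$, and use the resulting pair $(\tilde u,\tilde\eta)$ in \eqref{eq:ueta}. The new trajectory satisfies $\partial_s\tilde f=\tilde k\tilde u$ with $\tilde k=1+\E[\tilde\eta\tilde f]$. Gronwall's inequality gives $\sup_s|\tilde k-k|=O(m)$ and $\E|\tilde f(1)-f(1)|=O(m)$. By definition,
$$\E\,\ell_y(\tilde u,\tilde\eta;\tilde k)=\E[\rho\tilde f(1)]+\int_t^1\lambda(\tilde k-1)\,ds,$$
and the same holds without tildes. The difference $\ell_y(\tilde u,\tilde\eta;\tilde k)-\ell_y(\tilde u,\tilde\eta;k)$ equals $\int(\tilde k-k)uq\,ds$ outside $B$ and is $O(m)$ on $B$. Its integral is therefore $\int(\tilde k-k)\lambda\,ds+O(m^2)$. Combining these identities, we get
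$$\int_B\big(\ell_y(u',\eta';k)-\ell_y(u,\eta;k)\big)=\E\big[\rho(\tilde f(1)-f(1))\big]+O(m^2).$$
Since $K$ has a bounded kernel, the right-hand side equals $g(f(1))-g(\tilde f(1))+O(m^2)$. This is at most $Cm^2$ by optimality. As $B$ is arbitrary and $\hY$ has no atoms, the integrand is nonpositive a.e. Using a countable $L^1$-dense family of pairs $(u',\eta')$, we conclude that $(u,\eta)(\omega,\cdot)$ maximizes $\ell_y(\cdot,\cdot;k)$ for a.e.\ $\omega=(y,\theta)$.

Maximality in $u$ gives $uq=|q|$. Hence $\lambda=\E|q|$, $|\dot\lambda|\le\lambda$ and $\lambda(1)=\|\rho\|_{L^1}$, so that $\frac16\le\lambda\le7$. Maximizing over $\eta'$ first, we see that $u(\omega,\cdot)$ maximizes
$$\Psi(x,r;u')=r\gamma(1)+\int_t^1\lambda|x+\gamma|\,ds,\qquad\gamma(s)=\int_t^sku',$$
for the parameters $(x,r)=(v(y),\rho(y))$.

\emph{Step 2: the maximizers form two branches.} Let $\gamma_0(s)=\int_t^sk$ and $S=\gamma_0(1)\in[\frac12,3]$. Suppose that $|x|\le\eps$ and that $\gamma$ is the path of a maximizer. Comparison with $\pm\gamma_0$, with the sign of $r$, yields $\int\lambda(\gamma_0-|\gamma|)\,ds\le14\eps$. The function $\gamma_0-|\gamma|$ is nonnegative and $6$-Lipschitz, so it is uniformly $O(\sqrt\eps)$. As $\gamma_0(s)\ge s-t$, there is $\iota\in\{-1,1\}$ with
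\begin{equation}\label{eq:branch}
\gamma(1)=\iota S+O(\sqrt\eps),\qquad\sign(x+\gamma(s))=\iota\quad\text{for }s\ge t+C\sqrt\eps.
\end{equation}
Here and in Step 3 all constants are absolute.

Let $\Psi_\pm(x,r)$ be the supremum of $\Psi$ under the constraint $\pm\gamma(1)\ge S/2$. The difference $\Psi_+-\Psi_-$ is continuous, $14$-Lipschitz in $x$, and increasing in $r$ with slope at least $S$. It vanishes at $(0,0)$ by symmetry. Its unique zero $r_*(x)$ is thus a $28$-Lipschitz function with $r_*(0)=0$. All maximizers have $\iota=1$ if $r>r_*(x)$, and $\iota=-1$ if $r<r_*(x)$. With $\varphi=r_*\circ v$ and $\eps$ small, we obtain
\begin{equation}\label{eq:threshold}
X\ge\tfrac14\ \text{ a.e.\ on }\{\rho>\varphi\},\qquad X\le-\tfrac14\ \text{ a.e.\ on }\{\rho<\varphi\}.
\end{equation}

\emph{Step 3: both branches occur at almost every $y\in I$.} By the definition of $\mathcal E_\eps$, the series $X_*=-\sum_n4^n(\Pi_n-\Pi_{n-1})\varphi$ converges in $L^\infty(I)$, with $\|X_*\|_{L^\infty}\le C\eps<\frac14$ and $\varphi=-KX_*$. By \eqref{eq:threshold}, $(\rho-\varphi)(X-X_*)\ge0$ a.e.\ on $I$. The integral of this product is $-\langle K(X-X_*),X-X_*\rangle$. Hence $X=X_*$ and $\rho=\varphi$ on $I$, and both are $O(\eps)$.

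Now \eqref{eq:branch} gives $\int_0^1\iota(y,\theta)\,d\theta=O(\sqrt\eps)$ for a.e.\ $y\in I$. So every optimal trajectory depends on $\theta$. An optimal control on $Y$ would give one that does not, which proves the first claim. Furthermore, on $I\times(0,1)$,
$$q(t)=\rho+\int_t^1\lambda\eta\,ds=\iota\int_t^1\lambda\,ds+O(\sqrt\eps),\qquad\int_t^1\lambda\,ds\ge\frac1{12}.$$
The $\theta$-average $\bar q$ of $q(t)$ is therefore $O(\sqrt\eps)$ on $I$. Using Jensen's inequality on $I'$, we get
\begin{equation}\label{eq:gap}
\E|q(t)|-\|\bar q\|_{L^1}\ge\frac1{24}-C\sqrt\eps\ge\frac1{25}.
\end{equation}

\emph{Step 4: the derivatives.} For the fixed control \eqref{eq:ueta}, the difference $\delta f$ of two trajectories solves $\partial_s\delta f=u\,\E[\eta\,\delta f]$, and $\E[q\,\delta f]$ is constant in $s$. Consequently
\begin{equation}\label{eq:super}
\hV(v+\phi,t)\le\V(v,t)-\E[q(t)\phi]+C\|\phi\|^2\qquad\text{for }\phi\in L^2(\hY).
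\end{equation}
Let $\V$ be Gateaux differentiable at $(v,t)$. Taking $\phi\in L^2(Y)$ shows that $D_v\V=-\bar q$. Next, start from $(v,t-h)$ and use \eqref{eq:ueta} with $(\sign q(t),\sign v)$ in place of $(u,\eta)$. At time $t$ the state is $v+hk(t)\sign q(t)+O(h^2)$. By \eqref{eq:DPP} and \eqref{eq:super},
$$\V(v,t-h)=\hV(v,t-h)\le\V(v,t)-hk(t)\,\E|q(t)|+O(h^2).$$
Thus $D_t\V\ge k(t)\,\E|q(t)|$, whereas $H(v,D_v\V)=-k(t)\|\bar q\|_{L^1}$. The second claim follows from \eqref{eq:gap}.

\emph{Step 5: the size of $\mathcal E_\eps$.} For a dyadic interval $J\subset(0,1)$, let $\chi_J$ be its Haar function with values $\pm1$ on $J$. With independent standard normal variables $t$, $\xi_0$, $\xi_J$, the pair
$$\Big(\xi_0+\sum_J|J|^4\xi_J\chi_J,\ t\Big)$$
has a nondegenerate Gaussian law on $L^2(Y)\times\R$. It belongs to $\mathcal E_\eps$ if $0<t<\frac12$, $|\xi_0|\le\eps/3$ and $|\xi_J|\le\eps/(3|J|)$ for all $J$. This event has positive probability, because $\sum_J\mathbb P(|\xi_J|>\eps/(3|J|))<\infty$. Finally, $\V$ is locally Lipschitz, and such a functional on a separable Hilbert space is Gateaux differentiable outside a Gauss null set \cite{Ph78}. The last claim follows.
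\end{proof}

\begin{remark}
The example satisfies the hypotheses of \cite[Theorem 4]{MP}, and it contradicts part (2) of that theorem and the remark which follows it. That statement becomes correct for Fr\'echet derivatives, as one sees by taking $\V$ as its own test function. The viscosity property in \cite[Theorem 5]{MP} is not affected.
\end{remark}

\end{document}
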